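\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Sb}{\overline{S}}

\begin{document}

\begin{center}
{\Large \textbf{On Rare Events and Changes of Model for the Backward Interpretation of Feynman-Kac Formulae}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Backward particle smoothers are known to be stable for additive functionals. We study their relative error for functionals that are carried by exponentially unlikely paths, when the particles come from one ordinary, untilted run. Each particle makes $K$ draws from the backward kernel: $K=1$ is the genealogical estimate, $1<K<\infty$ is PaRIS and $K=\infty$ is forward filtering backward smoothing. For every $K$ and every non-negative functional, we determine the number of particles required at horizon $n$ to within a factor of order $n^2$. For a large deviation event, or a change of model, with entropy rate $H$ we find four phases. As $K$ increases the requirement falls from $e^{n(H-\log K)}$, through $e^{\Theta(\sqrt n)}$, to a power $n^{1/s_*}$ whose exponent solves an equation for the R\'enyi divergence rate, and finally to order $n$. The results hold under drift conditions on non-compact spaces. We also obtain the exponent for strongly mixing hidden Markov models with random data.
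\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a Polish space $\X$, let $G_p$ be positive potentials and let $M_p$ be Markov kernels. With $Q_p(x,dy)=G_{p-1}(x)M_p(x,dy)$, the Feynman-Kac path measure is
$$
\QQ_n(dx_{0:n})=\frac{1}{\gamma_n(1)}\,\mu(dx_0)\prod_{p=1}^nQ_p(x_{p-1},dx_p),
$$
where $\gamma_n(1)$ is the normalizing constant. Its last marginal is written $\eta_n$. In a hidden Markov model (HMM) these are the smoothing distribution and the predictor.

Sequential Monte Carlo with $N$ particles offers a range of approximations of $\QQ_n$. The cheapest follows the ancestral lines of the particles, and suffers from path degeneracy. The backward interpretation \cite{dds,douc}, or forward filtering backward smoothing (FFBS), weights all $N^{n+1}$ paths through the particles. Between them lies the PaRIS algorithm \cite{paris}, in which each particle keeps $K$ predecessors drawn from the backward kernel. We write $\QQ_n^{N,K}$ for all of these, the two extremes being $K=1$ and $K=\infty$.

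The theory of these methods concentrates on additive functionals. For FFBS the asymptotic variance is linear in $n$; this is shown under strong mixing in \cite{dds}, and by Jasra \cite{jasra} on non-compact spaces, using the drift conditions of \cite{whiteley}. The growth is also linear for every $K\ge2$, but is quadratic for $K=1$ \cite{paris}. Bounds for finite $N$ are in \cite{dubarry,dau}, and recent finite-$N$ results for non-compact Feynman-Kac particle models are in \cite{dmg,lyap}. Seen through additive functionals, then, all values $K\ge2$ behave alike, and the best that they achieve is the order of accuracy of $N$ independent draws from $\QQ_n$.

This article shows that the backward interpretation achieves much more, and that $K$ determines how much. Consider an event of $\QQ_n$-probability about $e^{-nH}$, or the likelihood ratio of a second model whose path measure has relative entropy about $nH$ with respect to $\QQ_n$. Estimating either from independent draws requires about $e^{nH}$ of them \cite{cd}; this is the known obstacle to computing a likelihood surface from simulations at one parameter value \cite{cdmr}. The usual remedy is a new particle system, tilted towards each target \cite{garnier,chan}. We keep the original particles and ask how large $N$ must be for $\QQ_n^{N,K}(F)/\QQ_n(F)$ to be close to one. Under the hypotheses of \cite{jasra} we prove the following.
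\begin{enumerate}
\item For every $F\ge0$ and every $K$, the answer is given to within a factor of order $n^2$ by a deterministic quantity, defined from the marginals of $F\,\QQ_n$ on unions of time windows (Theorem \ref{theo:general}).
\item For a change of model this quantity is, up to a power of $n$, the exponential of a CUSUM statistic: the largest log-likelihood ratio over a time window, less $\log K$ for each step of the window (Theorem \ref{theo:cusum}).
\item For large deviation events and exponential tilts of a time-homogeneous model there are four phases (Theorem \ref{theo:phase}). If $\psi(s)/s$ denotes the R\'enyi divergence rate of order $1+s$, they are:
\begin{center}
\begin{tabular}{ll}
backward draws & particles\\ \hline
$\log K>\psi(1)$ & order $n$\\
$H<\log K\le\psi(1)$ & $n^{1/s_*+o(1)}$, where $\psi(s_*)=s_*\log K$\\
$\log K=H$ & $\exp\{\Theta(\sqrt n)\}$\\
$\log K<H$ & $\exp\{n(H-\log K)+o(n)\}$
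\end{tabular}
\end{center}
\end{enumerate}
In particular, a single FFBS run estimates each of these exponentially small probabilities with relative error of order $\sqrt{n/N}$. For strongly mixing HMMs with random data, the exponent $1/s_*$ is given by a R\'enyi rate averaged over the data (Theorem \ref{theo:data}). Our lower bounds concern the range $N/n\to\infty$, in which the normalizing constant of the original model is estimated consistently; smaller $N$ are not treated.

Several earlier ideas are relevant. That summing over recombined samples can reduce variance exponentially is known for independent samples \cite{kuntz}, and similar weights appear in the stochastic mesh \cite{bg}. When $N=\infty$ the backward draws form a $K$-ary tree, and $H<\log K$ and $\psi(s)<s\log K$ are the classical conditions for a multiplicative cascade to be non-degenerate and bounded in $L^{1+s}$ \cite{kp,ds}. Related finite systems are the sparse random matrix products of \cite{cook} and the sparsely interacting filters of \cite{wlh,sen}. The task here is to find the joint dependence on $N$ and $n$, with matching lower bounds, for the interacting system. Our upper bound is a truncated second moment expansion in the spirit of \cite{cerou}. The quantity in Theorem \ref{theo:general} adapts Talagrand's spread measures (see \cite{fknp}), and the way in which $s_*$ arises is familiar from maximal segmental sums \cite{karlin}.

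Section \ref{sec:prelim} fixes the setting. Sections \ref{sec:general}, \ref{sec:change} and \ref{sec:phase} contain the three results above, and Section \ref{sec:ex} gives examples. Estimates for the particle system are proved in Appendix \ref{app:A}, and those for homogeneous models in Appendix \ref{app:B}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Throughout, $Q_p(x,dy)=q_p(x,y)\,dy$ for a $\sigma$-finite measure $dy$, with $q_p>0$ and $\eta_{p-1}(q_p(\cdot,y))<\infty$. Set $\lambda_p=\eta_p(G_p)$ and
$$
b_p(x,y)=\frac{q_p(x,y)}{\eta_{p-1}(q_p(\cdot,y))},\qquad
\Qb_p(x,dy)=\frac{Q_p(x,dy)}{\lambda_{p-1}}=b_p(x,y)\eta_p(dy).
$$
Let $\Qb_{p,n}=\Qb_{p+1}\cdots\Qb_n$, with $\Qb_{n,n}$ the identity, and $h_{p,n}=\Qb_{p,n}(1)$. For $w\ge1$, $\mathscr{L}_w$ is the Banach space of measurable functions with norm $\sup|\varphi|/w$.

A \emph{window} is an integer interval $I=[k,l]\subset[0,n]$. Its length is $|I|=l-k$, and $k,l$ always denote its ends. We attach to it the probability measure
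$$
\pi_I(dx_{k:l})=\eta_k(dx_k)\prod_{p=k+1}^l\Qb_p(x_{p-1},dx_p).
$$
A \emph{pattern} $\J$ is a non-empty family of disjoint, possibly adjacent, windows. It has $\#\J$ members and total length $|\J|=\sum_{I\in\J}|I|$, and $\pi_\J=\bigotimes_{I\in\J}\pi_I$. For a measure $\sigma\ll\QQ_n$, let $\sigma_\J$ be its marginal on the times covered by $\J$, and put
$$
D^\sigma_\J=K^{-|\J|}\,\frac{d\sigma_\J}{d\pi_\J}.
$$
When $K=\infty$, $K^{-j}$ is read as $\II_{\{j=0\}}$. Constants $c<\infty$ and $\rho<1$ may change between appearances, and never depend on $n$ or $N$. We write $\asymp$ for equality up to such constant factors.

\subsection{Algorithm and Estimate}

Let $\F_p$ be generated by everything sampled up to time $p$, and let $\eta_p^N=N^{-1}\sum_i\delta_{\xi_p^i}$. Given $\F_{p-1}$, the particles $\xi_p^1,\dots,\xi_p^N$ are independent with law $\Phi_p^N=\eta_{p-1}^NQ_p/\eta_{p-1}^N(G_{p-1})$, where $\Phi_0^N=\mu$. For $p\ge1$ each particle then independently draws $K$ independent indices $J_p^{i,1},\dots,J_p^{i,K}$ from $\beta_p(\xi_p^i,\cdot)$, where
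$$
\beta_p(y,j)=\frac{q_p(\xi_{p-1}^j,y)}{\sum_{j'}q_p(\xi_{p-1}^{j'},y)}.
$$
Define probability measures on paths by $\M_0^i=\delta_{\xi_0^i}$ and
\begin{equation}\label{eq:rec}
\M_p^i=\frac1K\sum_{m=1}^K\M_{p-1}^{J_p^{i,m}}\otimes\delta_{\xi_p^i},\qquad \QQ_n^{N,K}=\frac1N\sum_{i=1}^N\M_n^i .
\end{equation}
For $K=\infty$ the average over $m$ is replaced by the mean under $\beta_p(\xi_p^i,\cdot)$, which gives the estimate of \cite{dds,jasra}. For $K=1$ the pair $(J_p^{i,1},\xi_p^i)$ has the law of an ancestor index and its offspring.

For a multiplicative $F$, \eqref{eq:rec} is a scalar recursion that uses $NK$ backward draws per step; see \cite{dau} for the cost of a draw. For the tail of a sum of bounded integers, one stores a vector of length $O(n)$ per particle. Our results count particles, not operations.

Put $\Gamma_p=\prod_{k<p}\eta_k^N(G_k)/\lambda_k$, $r_0=1$ and $r_p(y)=\Gamma_{p-1}\eta_{p-1}^N(b_p(\cdot,y))$. These are $\F_{p-1}$-measurable, and
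\begin{equation}\label{eq:ident}
\Gamma_p\Phi_p^N(dy)=r_p(y)\eta_p(dy),\qquad r_p(y)\beta_p(y,j)=N^{-1}\Gamma_{p-1}b_p(\xi_{p-1}^j,y).
\end{equation}
By induction, $\EE[\Gamma_p\QQ_p^{N,K}]=\QQ_p$. For $F\ge0$ with $0<\QQ_n(F)<\infty$, set
$$
\nu=\frac{F\,\QQ_n}{\QQ_n(F)},\qquad
\Er=\EE\bigg[\Big(1-\frac{\QQ_n^{N,K}(F)}{\QQ_n(F)}\Big)_+\bigg],\qquad
\Delta=\sqrt{\frac{n+1}{N}}.
$$
The ratio $\QQ_n^{N,K}(F)/\QQ_n(F)$ tends to zero in probability exactly when $\Er\to1$. We shall see that, if $\Delta\to0$, it tends to one exactly when $\Er\to0$.

\subsection{Assumptions}

\begin{itemize}
\item[({\bf A1})] There are an unbounded $V:\X\to[1,\infty)$ with $\mu(e^V)<\infty$, and constants $\delta\in(0,1)$ and $\underline d\ge1$, such that for each $d\ge\underline d$ and some $c_d<\infty$,
$$
\sup_pQ_p(e^V)\le\exp\{(1-\delta)V+c_d\II_{C_d}\},\qquad C_d=\{V\le d\}.
$$
\item[({\bf A2})] For $d\ge\underline d$, the set $C_d$ has finite positive measure, and on $C_d\times C_d$ the $q_p$ are bounded above and away from zero, uniformly in $p$.
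\item[({\bf A3})] $\sup_p\|G_p\|_\infty<\infty$.
\item[({\bf A4})] With $u=e^{V/4}$, we have $\sup_pb_p(x,y)\le c\,u(x)u(y)$.
\end{itemize}
These are the hypotheses of \cite{jasra}, except that (A4) is imposed there for every exponent in $(0,1/2)$ and here only for $1/4$. We also allow the strong mixing condition:
\begin{itemize}
\item[({\bf M})] $dy$ is a probability measure and $c^{-1}\le q_p\le c$ for all $p$. In this case $u\equiv1$.
\end{itemize}
We say that (A) holds if either (A1-4) or (M) does. The bounds in (A3-4) are valid in both cases. The remaining hypotheses enter only through the next result. It combines Propositions 1 and 2, Lemma 3 and Theorem 1 of \cite{whiteley}; under (M) see \cite[Section 4.3]{delmoral}.

\begin{prop}\label{prop:w}
Assume (A1-3) or (M). Then $\sup_p\eta_p(u^4)<\infty$, $\inf_p\lambda_p>0$ and $h_{p,n}\le cu$. For $w\in\{u,u^2\}$ and $|\varphi|\le w$,
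$$
|\Qb_{p,n}(\varphi)-h_{p,n}\,\eta_n(\varphi)|\le c\rho^{n-p}w,\qquad 0\le p\le n.
$$
Under (M) the constants depend only on the constant in (M).
\end{prop}

\section{General Functionals}\label{sec:general}

For $\varepsilon\in(0,1)$ define
$$
N_\varepsilon=\inf\big\{t>0:\ \text{some measure }0\le\sigma\le\nu\text{ with }\sigma(1)\ge1-\varepsilon\text{ has }D_\J^\sigma\le t^{\#\J}\text{ a.e.\ for all }\J\big\}.
$$
The interpretation is that the algorithm provides about $NK^{|I|}$ trajectories over a window $I$, and can combine trajectories from different windows freely.

\begin{theorem}\label{theo:general}
Assume (A). There is a $c<\infty$, depending only on the model, such that for all $n$, $N$, $K\in\{1,2,\dots,\infty\}$, $F$ and $\varepsilon$,
$$
\Er\le\varepsilon+c(n+1)\sqrt{N_\varepsilon/N}+c\Delta,\qquad\text{and}\qquad \Er\ge\varepsilon-c\Delta\quad\text{if }4N<N_\varepsilon .
$$
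\end{theorem}

\begin{proof}
Let $B_p=\{y:r_p(y)\notin[1/2,2]\}$ and
$$
\tau=\inf\Big\{p:|\Gamma_p-1|>\tfrac14\ \text{ or }\ N\sum_{k\le p}\eta_k(B_k)>1\Big\},\qquad
\Omega=\{\tau>n\}\cap\bigcap_{p\le n,\,i\le N}\{\xi_p^i\notin B_p\}.
$$
Note that $\{\tau>p\}\in\F_{p-1}$. By Lemma \ref{lem:good}, $\PP(\Omega^c)$ and $\EE[1\wedge|\Gamma_n-1|]$ are at most $c\Delta$. Put $Z=\Gamma_n\QQ_n^{N,K}(F)/\QQ_n(F)$. Since $|1\wedge z-1\wedge(z/g)|\le1\wedge|g-1|$ for $z\ge0$ and $g>0$,
\begin{equation}\label{eq:norm}
|\Er-\EE(1-Z)_+|\le c\Delta .
\end{equation}
As $\EE Z=1$, we have $\EE|Z-1|=2\EE(1-Z)_+$. This justifies the description of $\Er\to0$ given above.

\textbf{Upper bound.} Lemma \ref{lem:second} and \eqref{eq:norm} show that, for any $0\le\sigma\le\nu$,
\begin{equation}\label{eq:upper}
\Er\le1-\sigma(1)+2\sqrt{\mathcal V(\sigma)}+c\Delta,\qquad
\mathcal V(\sigma)=\sum_\J(4/N)^{\#\J}\sigma(D^\sigma_\J).
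\end{equation}
There are at most $(n+1)^2$ windows. So if $D_\J^\sigma\le t^{\#\J}$ for all $\J$, then $\mathcal V(\sigma)\le\exp\{4(n+1)^2t/N\}-1$. This gives the first bound with $t$ in place of $N_\varepsilon$ when $(n+1)^2t\le N$, and otherwise that bound is trivial. Let $t\downarrow N_\varepsilon$.

\textbf{Lower bound.} We construct a measure $\sigma$ from the algorithm itself:
$$
\sigma(A)=\EE\Big[\frac{\II_\Omega}{1\vee Z}\,\frac{\Gamma_n\QQ_n^{N,K}(F\II_A)}{\QQ_n(F)}\Big].
$$
Unbiasedness gives $\sigma\le\nu$, and $\sigma(1)=\EE[\II_\Omega(1\wedge Z)]\ge1-\Er-c\Delta$.

Suppose $K<\infty$. A \emph{chain} over $I$ is obtained by choosing a particle at time $l$ and following one of the $K$ backward draws at each step, down to time $k$. Let $\mathcal C_I$ be $\Gamma_l$ times the sum of unit masses at the position sequences of those chains whose position at time $k$ lies outside $B_k$. By \eqref{eq:ident}, for $p>k$,
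$$
\EE[\mathcal C_{[k,k]}|\F_{k-1}]=N\II_{B_k^c}r_k\eta_k\le2N\eta_k,\qquad
\EE[\mathcal C_{[k,p]}|\F_{p-1}]=K\,\mathcal C_{[k,p-1]}\otimes\Qb_p .
$$
Thus $\mathcal C_I$ is $\F_l$-measurable and $\EE[\mathcal C_I|\F_{k-1}]\le2NK^{|I|}\pi_I$.

The random measure whose mean is $\sigma$ has mass at most one, vanishes off $\Omega$, and is carried by chains over $[0,n]$. Its marginal on $\J$ is therefore at most $\bigotimes_{I\in\J}2\,\mathcal C_I$. Taking expectations from the last window to the first gives
\begin{equation}\label{eq:spread}
D_\J^\sigma\le(4N)^{\#\J}\quad\text{for every }\J .
\end{equation}
For $K=\infty$ only windows of length zero matter, and the same argument applies. If $4N<N_\varepsilon$, then \eqref{eq:spread} forces $\sigma(1)<1-\varepsilon$, which is the second bound.
\end{proof}

Two consequences of the proof will give sharp exponents, without the factor $n^2$.

\begin{cor}\label{cor:tools}
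Assume (A).
\begin{enumerate}[(a)]
\item Suppose $D_\J^\nu\le\prod_{I\in\J}c_0T_I$ for all $\J$, where the $T_I$ are non-negative functions of the path. Let $T=\sum_IT_I$. Then for any set of paths $A$,
$$
\Er\le\nu(A^c)+c(c_0)\,\nu\big(\II_A(1\wedge T/N)\big)^{1/2}+c\Delta .
$$
\item Let $K<\infty$. For any family of windows $I$ and events $E_I$ determined by $x_{k:l}$,
$$
\Er\ge\nu\Big(\bigcup_IE_I\Big)-4N\sum_IK^{|I|}\pi_I(E_I)-c\Delta .
$$
\end{enumerate}
\end{cor}

\begin{proof}
For (a), let $\sigma$ be the restriction of $\nu$ to $A\cap\{T\le N\}$. Then $\mathcal V(\sigma)\le\sigma(e^{4c_0T/N}-1)\le e^{4c_0}\sigma(T/N)$, and \eqref{eq:upper} applies. For (b), the measure in \eqref{eq:spread} satisfies $\sigma(1)\le1-\nu(\bigcup E_I)+\sum\sigma(E_I)$.
\end{proof}

\section{Changes of Model}\label{sec:change}

Let $f_p:\X^2\to\mathbb R$ be uniformly bounded, and take
\begin{equation}\label{eq:mult}
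F(x_{0:n})=\exp\Big\{\sum_{p=1}^nf_p(x_{p-1},x_p)\Big\}.
\end{equation}
Primes refer to the model with initial law $\mu$ and kernels $Q'_p=e^{f_p}Q_p$. Then $\nu=\QQ'_n$, and $\QQ_n(F)=\gamma_n'(1)/\gamma_n(1)$ is a ratio of likelihoods. The primed model inherits (M), or (A1-3) with $\delta/2$ and a larger $\underline d$, so Proposition \ref{prop:w} applies to it. Define
$$
L_I=\sum_{p=k+1}^l\Big\{f_p(x_{p-1},x_p)-\log\frac{\lambda'_{p-1}}{\lambda_{p-1}}\Big\},\qquad
U_I=K^{-|I|}e^{L_I},\qquad U^*=\max_IU_I .
$$
The summands of $L_I$ are bounded, and $L_{[0,n]}=\log(d\QQ_n'/d\QQ_n)$. The variable $\log U^*$ is the CUSUM statistic of \cite{page}.

\begin{theorem}\label{theo:cusum}
Assume (A) and let $F$ be as in \eqref{eq:mult}. For all $n$, $N$, $K$ and $m\ge1$,
$$
\nu(U^*>m)-\frac{c(n+1)^2N}{m}-c\Delta\ \le\ \Er\ \le\ \nu(U^*>m)+c(n+1)\sqrt{m/N}.
$$
If $\log K>\sup_p(\sup f_p-\inf f_p)$, in particular if $K=\infty$, then $\Er\le c\Delta$.
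\end{theorem}

\begin{proof}
We have $\Qb'_k\le c\,\Qb_k$ and $\Qb'_{l,k-1}(u)\le cu$. With (A4) this gives, for $l<k$,
\begin{equation}\label{eq:gaps}
\Qb'_{l,k}(x,dy)\le c\,u(x)u(y)\eta_k(dy),\qquad \eta'_k\le cu\,\eta_k,\qquad h'_{l,n}\le cu .
\end{equation}
Write $\nu=\mu\prod_p\Qb'_p$. Inside a window, $\prod\Qb'_p=e^{L_I}\prod\Qb_p$. Integrating out the stretches before, between and after the windows of $\J$ by means of \eqref{eq:gaps}, we obtain
\begin{equation}\label{eq:factor}
\frac{d\nu_\J}{d\pi_\J}\le\prod_{I\in\J}c\,u(x_k)e^{L_I}u(x_l).
\end{equation}
So Corollary \ref{cor:tools}(a) holds with $T_I=u(x_k)U_Iu(x_l)$. Here $T\le U^*\{\sum_pu(x_p)\}^2$ and $\nu(u(x_p)^2)\le c\,\eta_p(u^4)\le c$. The choice $A=\{U^*\le m\}$ gives the upper bound.

Next, $\pi_I(e^{L_I})=\eta_k(h'_{k,l})\le c$. For $K<\infty$, Markov's inequality gives $K^{|I|}\pi_I(U_I>m)\le c/m$, and Corollary \ref{cor:tools}(b) gives the lower bound. We note for later use that this step is valid for any $F$ and its associated $\nu$. For $K=\infty$ we have $U^*=1$, and there is nothing to prove.

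Finally, $\pi_I(e^{L_I})\le c$ implies $\inf L_I\le c$. Under the last hypothesis it follows that $U_I\le c\rho^{|I|}$, so that $\nu(T)\le c(n+1)$. Apply Corollary \ref{cor:tools}(a) with $A=\X^{n+1}$.
\end{proof}

\begin{cor}\label{cor:entropy}
In Theorem \ref{theo:cusum}, suppose that $L_{[0,n]}/n\to H$ in $\QQ_n'$-probability, that $K<\infty$ and that $N/n\to\infty$. Then $\Er\to0$ if $\liminf n^{-1}\log N>(H-\log K)_+$, and $\Er\to1$ if $\limsup n^{-1}\log N<H-\log K$.
\end{cor}

\begin{proof}
If $A$ is determined by $x_{0:l}$, then $\nu(A)=\QQ'_l(\II_Ah'_{l,n})\le c\,\QQ'_l(A)^{1/2}$. Hence $L_{[0,\lfloor tn\rfloor]}/n\to tH$ in $\nu$-probability for each $t\in[0,1]$. The increments are bounded, so the convergence is uniform in $t$, and $n^{-1}\log U^*\to(H-\log K)_+$. Take $m=N/n^3$ in the upper bound and $m=n^3N$ in the lower bound.
\end{proof}

\section{The Phase Diagram}\label{sec:phase}

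\subsection{Time-Homogeneous Models}

Let $Q_p=Q$ for all $p$, let $f$ be bounded and put $S_n=\sum_{p=1}^nf(x_{p-1},x_p)$. By Lemma \ref{lem:spec},
$$
\Lambda(z)=\lim_{n\to\infty}n^{-1}\log\QQ_n(e^{zS_n})
$$
exists and is convex and real analytic. Fix $\theta>0$ with $\Lambda''(\theta)>0$; then $\Lambda$ is strictly convex. Set
$$
a=\Lambda'(\theta),\qquad H=\theta a-\Lambda(\theta)>0,\qquad \psi(s)=\Lambda((1+s)\theta)-(1+s)\Lambda(\theta).
$$
Thus $\QQ_n(S_n\ge an)=e^{-nH+o(n)}$. The function $\psi(s)/s$ is strictly increasing, and tends to $H$ as $s\downarrow0$.

\begin{theorem}\label{theo:phase}
Assume (A). Let $F$ be either $e^{\theta S_n}$ or $\II_{\{S_n\ge an\}}$. Fix $K$, and let $n\to\infty$ with $N/n\to\infty$.
\begin{enumerate}[(i)]
\item If $\log K>\psi(1)$, in particular if $K=\infty$, then $\Er=O(\sqrt{n/N})$.
\item If $H<\log K\le\psi(1)$, let $s_*\in(0,1]$ solve $\psi(s_*)=s_*\log K$. Then
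$$
\Er\to0\ \text{ if }\ \liminf\frac{\log N}{\log n}>\frac1{s_*},\qquad
\Er\to1\ \text{ if }\ \limsup\frac{\log N}{\log n}<\frac1{s_*}.
$$
\item If $\log K=H$, then $\Er\to0$ if $n^{-1/2}\log N\to\infty$, and $\Er\to1$ if $n^{-1/2}\log N\to0$.
\item If $\log K<H$, then $\Er\to0$ if $\liminf n^{-1}\log N>H-\log K$, and $\Er\to1$ if $\limsup n^{-1}\log N<H-\log K$.
\end{enumerate}
\end{theorem}

\begin{proof}
For both choices of $F$ we use the notation of Section \ref{sec:change} with $f_p=\theta f$. Let $S_I$ be the sum of $f$ over the steps of $I$, and $\Sb_I=S_I-a|I|$. By Lemma \ref{lem:spec}, uniformly in $I$ and in the path,
\begin{equation}\label{eq:L}
L_I=\theta S_I-|I|\Lambda(\theta)+O(1)=\theta\Sb_I+|I|H+O(1).
\end{equation}
By Lemma \ref{lem:target}(a) and Corollary \ref{cor:tools}(a),
\begin{equation}\label{eq:T}
\Er\le c\,\nu(1\wedge T/N)^{1/2}+c\Delta,\qquad T=\sum_IT_I,\quad T_I=(1+|I|)u(x_k)U_Iu(x_l).
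\end{equation}

\textbf{Sufficiency in (i) and (ii).} Let $s\in(0,1]$ satisfy $\psi(s)<s\log K$. Apply Lemma \ref{lem:target}(a) to one window, and then Lemma \ref{lem:spec} on $\mathscr L_{u^2}$ at $z=(1+s)\theta$. This gives
$$
\nu(T_I^s)\le c(1+|I|)^2K^{-s|I|}\pi_I\big(u(x_k)^2e^{(1+s)L_I}u(x_l)^2\big)\le c(1+|I|)^2K^{-s|I|}e^{|I|\psi(s)}\eta_k(u^4).
$$
The right side is summable over the length of $I$. Since $1\wedge T/N\le N^{-s}\sum_IT_I^s$, we conclude that $\Er^2\le c(n+1)N^{-s}$. Take $s=1$ for (i), and $s$ slightly smaller than $s_*$ for (ii).

\textbf{Necessity in (ii).} Suppose $N\le n^\kappa$ with $\kappa<1/s_*$. We exhibit a segment of logarithmic length which a typical path under $\nu$ contains, but which the algorithm is unlikely to produce. Put $\theta_*=(1+s_*)\theta$, $a_*=\Lambda'(\theta_*)$ and $\omega=\psi'(s_*)-\log K$. Strict convexity gives $\omega>0$. From $\psi'(s_*)=\theta a_*-\Lambda(\theta)$ and $\psi(s_*)=s_*\log K$ we find
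\begin{equation}\label{eq:rates}
(\theta_*-\theta)a_*-\Lambda(\theta_*)+\Lambda(\theta)=s_*\omega,\qquad
\theta_*a_*-\Lambda(\theta_*)=\log K+(1+s_*)\omega .
\end{equation}
Choose $\zeta<1/s_*$ with $\zeta(1+s_*)>1+\kappa$, and let $\ell=\lceil\zeta\omega^{-1}\log n\rceil$. For windows of length $\ell$, let $E_I=\{S_I\ge a_*\ell\}$.

By Lemma \ref{lem:spec}(d) and the first identity in \eqref{eq:rates}, this event has probability at least $n^{-\zeta s_*+o(1)}$ under the stationary tilted law. As $\zeta s_*<1$, Lemma \ref{lem:target}(c) gives $\nu(\bigcup E_I)\to1$. On the other hand, Chernoff's bound at $\theta_*$ and the second identity give
$$
4N\sum_{|I|=\ell}K^\ell\pi_I(E_I)\le cNn\,e^{-\ell(1+s_*)\omega}\le c\,n^{\kappa+1-\zeta(1+s_*)}\to0 .
$$
Corollary \ref{cor:tools}(b) now shows that $\Er\to1$.

\textbf{Cases (iii) and (iv).} By \eqref{eq:L} and Lemma \ref{lem:target}(b), $\log U^*=n(H-\log K)+O(\sqrt n)$ in $\nu$-probability. Also $T\le(n+1)U^*\{\sum_pu(x_p)\}^2$ and $\nu(u(x_p))\le c$. Sufficiency in both cases follows from \eqref{eq:T}.

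The lower bound of Theorem \ref{theo:cusum}, which holds for any $F$, gives $\Er\ge\nu(U^*>n^3N)-o(1)$. This settles (iv). For (iii), choose $\ell=o(n)$ with $\sqrt\ell/\log N\to\infty$. By Lemmas \ref{lem:spec}(d) and \ref{lem:target}(c), with $\nu$-probability tending to one some window of length $\ell$ has $\Sb_I\ge\sqrt\ell$. On that event $\log U^*\ge\theta\sqrt\ell-c$, which eventually exceeds $\log(n^3N)$.
\end{proof}

\begin{rem}
The rate in (i) matches the central limit theorem of \cite{dds,jasra}. Let $\nu_p$ and $\QQ_{n,p}$ be the time-$p$ marginals of $\nu$ and $\QQ_n$. For $K=\infty$, the asymptotic variance given there, divided by $\QQ_n(F)^2$, equals $\sum_p\eta_p(\{d(\nu_p-\QQ_{n,p})/d\eta_p\}^2)$. If $f$ depends on one coordinate only, Cauchy-Schwarz bounds this below by $\{\nu(S_n)-\QQ_n(S_n)\}^2/(n\|f\|_\infty^2)$, which is of order $n$.
\end{rem}

\begin{rem}
As $\theta\downarrow0$, both $H$ and $\psi(1)$ tend to zero. For small tilts, therefore, $K=1$ is in phase (iv) while every $K\ge2$ is in phase (i). Additive functionals are derivatives at $\theta=0$, and this is the division found for them in \cite{paris}.
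\end{rem}

\subsection{Random Observations}

Theorem \ref{theo:cusum} applies to each observation record separately. When the record is random, unusual stretches of data of length $O(\log n)$ affect the exponent. We use the following hypothesis.
\begin{itemize}
\item[({\bf D})] The pair $(q_p,f_p)$ is a fixed measurable function of $Y_p$, where $(Y_p)_{p\ge1}$ is stationary. Condition (M) and the bound on $f_p$ hold with non-random constants. For all $k$, $A\in\sigma(Y_{1:k})$ and $B\in\sigma(Y_{k+1:\infty})$, we have $\mathbf P(A\cap B)\asymp\mathbf P(A)\mathbf P(B)$.
\end{itemize}
The last property holds if the data come from any stationary HMM whose transition density is bounded above and away from zero. Extend $\mathbf P$ by drawing $x_{0:n}$ from $\QQ_n'$ given the data. Let $\Xi_n$ have the resulting law of $L_{[0,n]}$.

\begin{theorem}\label{theo:data}
Assume (D), let $F$ be as in \eqref{eq:mult} and let $K<\infty$. For $s\in[0,1]$ the limit $\psi(s)=\lim n^{-1}\log\mathbf E[e^{s\Xi_n}]$ exists. Suppose that $\{s\in(0,1]:\psi(s)<s\log K\}$ is non-empty, with supremum $s_*$. Then, for $N/n\to\infty$, both conclusions of Theorem \ref{theo:phase}(ii) hold in probability over the data. The set is non-empty whenever $\Xi_n/n\to H<\log K$ in probability.
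\end{theorem}

\begin{proof}
Let $g_I$ be the probability density of $x_{k+1:l}$ proportional to $\prod_{p=k+2}^lq_p(x_{p-1},x_p)$, and define $g'_I$ in the same way. Both depend on the data only through $Y_{k+1:l}$. Under (M), deleting one factor $q_p$ or $q_p'$ changes any integral by a bounded factor. It follows that:
\begin{itemize}
\item $L_I=\log(g_I'/g_I)+O(1)$ and $d\nu_I/d\pi_I\asymp e^{L_I}$;
\item given the data and $x_{0:k}$, the density of $x_{k+1:l}$ is comparable to $g'_I$;
\item given the data, the law of $x_{0:k}$ is comparable to $\QQ'_k$, which depends only on $Y_{1:k}$.
\end{itemize}
Let $\mathscr G_k=\sigma(x_{0:k},Y_{1:k})$, so that $L_I$ is $\mathscr G_l$-measurable. These facts and (D) give a constant $c_1\ge1$ such that, for all $I$ and $z$,
\begin{equation}\label{eq:blocks}
c_1^{-1}\mathbf P(\Xi_{|I|}>z+c_1)\le\mathbf P(L_I>z\,|\,\mathscr G_k)\le c_1\mathbf P(\Xi_{|I|}>z-c_1).
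\end{equation}
Hence $\log\mathbf E[e^{s\Xi_\ell}]$ is additive in $\ell$ up to a constant. By Fekete's lemma the convex limit $\psi$ exists, and $\mathbf E[e^{s\Xi_\ell}]\asymp e^{\ell\psi(s)}$ uniformly in $s\in[0,1]$. If $\psi(s)<s\log K$, then \eqref{eq:factor} and Corollary \ref{cor:tools}(a) give $\mathbf E[\Er^2]\le c(n+1)N^{-s}$, as in the previous proof. This proves sufficiency.

For necessity we may assume that $s_*<1$ and $N\le n^\kappa$ with $\kappa<1/s_*$. Choose $s\in(s_*,1)$ and $\zeta$ such that $\zeta s<1$ and $\zeta(1+s_*)>1+\kappa$. By convexity, $\psi(s_*)=s_*\log K$ and $\psi(s)>s\log K$. Put $W_\ell=\Xi_\ell-\ell\log K$. Then $\mathbf E[e^{sW_\ell}]$ grows exponentially while $|W_\ell|\le c\ell$, so $\sup_ze^{sz}\mathbf P(W_\ell>z)\to\infty$. By \eqref{eq:blocks} there are therefore $\ell_0$ and $z_0>0$ such that, for all $k\le n-\ell_0$,
$$
\mathbf P(\log U_{[k,k+\ell_0]}>z_0\,|\,\mathscr G_k)\ge e^{-sz_0}.
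$$
Join $\lceil\zeta z_0^{-1}\log n\rceil$ such blocks into one window $I$. Given $\mathscr G_k$, the event $E_I=\{U_I>n^\zeta\}$ has probability at least $c^{-1}n^{-\zeta s}$. There is room for order $n/\log n$ successive windows, so $\mathbf P(\bigcup E_I)\to1$. Moreover
$$
K^{|I|}\pi_I(E_I)\le cn^{-\zeta}\nu(E_I)\le cn^{-\zeta(1+s_*)}\nu(U_I^{s_*}),\qquad \mathbf E[\nu(U_I^{s_*})]\le c .
$$
Corollary \ref{cor:tools}(b) gives $\mathbf E[\Er]\to1$.

For the last claim, fix $t>0$ and take $s=t/\ell$. Then $\psi(s)/s\le t^{-1}\{\log\mathbf E[e^{t\Xi_\ell/\ell}]+c\}$, and the right side tends to $H+c/t$ as $\ell\to\infty$. Take $t$ large.
\end{proof}

\section{Examples}\label{sec:ex}

Let $\X=\mathbb R$, let the $W_p$ be independent standard normal variables, and take $V(x)=1+x^2/4$ and $\mu=\mathcal N(0,1)$.

First let $X_p=\phi(X_{p-1})+W_p$ with $\phi$ bounded. Suppose that the $G_p$ are bounded above, and away from zero on compact sets, uniformly in $p$; this is so for binary observations with a logistic link. Then $Q_p(e^V)$ is bounded and (A1-3) hold. Also $b_p(x,y)\le c\exp\{2\|\phi\|_\infty|y|\}$, which gives (A4).

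Next let $X_p=X_{p-1}+W_p$, observed in additive Gaussian noise of variance at most $1/8$, with a bounded observation record. Again $Q_p(e^V)$ is bounded and (A1-3) hold. By Proposition \ref{prop:w} the $\eta_p$ are tight, so $\eta_{p-1}(q_p(\cdot,y))\ge c^{-1}e^{-y^2/2-c|y|}$. Hence
$$
b_p(x,y)\le c\,e^{-9x^2/2+xy+c|x|+c|y|}\le c\,e^{y^2/18+c|x|+c|y|}\le c\,u(x)u(y).
$$

The phases are already visible when $\phi\equiv0$ and $G_p\equiv1$. Let $A$ have standard normal probability $1/10$, and consider the event that at least half of $X_1,\dots,X_n$ lie in $A$. Here $\Lambda(z)=\log(0.9+0.1e^z)$, $\theta=\log9$, and
$$
H=\log\tfrac53,\qquad \psi(s)=\log\frac{5^s+(5/9)^s}{2},\qquad \psi(1)=\log\tfrac{25}{9}.
$$
With $K=1$ the estimate needs $(5/3)^{n+o(n)}$ particles. With $K=2$ it needs $n^{1/s_*+o(1)}$, where $(5/2)^{s_*}+(5/18)^{s_*}=2$, so that $1/s_*\approx3.25$. With $K\ge3$ it is enough that $N/n\to\infty$.

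\appendix

\section{Technical Results for the Particle System}\label{app:A}

Assumption (A) is in force. We use $B_p$, $\tau$, $\Omega$, $Z$ and $\mathcal V$ from the proof of Theorem \ref{theo:general}.

\begin{lem}\label{lem:good}
$\PP(\Omega^c)+\EE[1\wedge|\Gamma_n-1|]\le c\Delta$.
\end{lem}

\begin{proof}
We may assume $\Delta\le1$. Let $\tau_0=\inf\{p:|\Gamma_p-1|>1/4\}$. For $k<p$ put
$$
\varphi^y_{k,p}=\Qb_{k,p-1}\big(b_p(\cdot,y)-G_{p-1}/\lambda_{p-1}\big).
$$
The function in brackets has zero mean under $\eta_{p-1}$. So (A3-4) and Proposition \ref{prop:w} give $|\varphi^y_{k,p}(x)|\le c\rho^{p-k}u(x)u(y)$. Since $\Gamma_k\Phi_k^N=\Gamma_{k-1}\eta_{k-1}^N\Qb_k$ and $\mu(\varphi^y_{0,p})=0$, telescoping yields
$$
r_p(y)-\Gamma_p=\sum_{k<p}\Gamma_k(\eta_k^N-\Phi_k^N)(\varphi^y_{k,p}).
$$
On $\{\tau_0\ge p\}$ we may insert the predictable factors $\II_{\{\tau_0>k\}}$. The right side is then a sum of martingale differences, one for each particle. Because $\EE[\Gamma_k\Phi_k^N(u^4)]=\eta_k(u^4)\le c$, a difference at time $k$ has $L^4$ norm at most $cN^{-1}\rho^{p-k}u(y)$. The Burkholder and Minkowski inequalities, followed by integration in $y$, give
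\begin{equation}\label{eq:theta}
\EE[\Theta_p\II_{\{\tau_0\ge p\}}]\le cN^{-2},\qquad \Theta_p:=\eta_p\big((r_p-\Gamma_p)^4\big).
\end{equation}

Let $R_p=\eta_p(r_ph_{p,n})$. Then $R_0=1$, $R_n=\Gamma_n$ and $R_{p+1}-R_p=\Gamma_p(\eta_p^N-\Phi_p^N)(h_{p,n})$. By Doob's inequality,
$$
\EE\big[\max_{p\le n}(R_{p\wedge\tau_0}-1)^2\big]\le c\Delta^2 .
$$
As $\eta_p(h_{p,n})=1$, H\"older's inequality gives $|R_p-\Gamma_p|\le c\Theta_p^{1/4}$. On $\{\tau_0=p\}$, one of $|R_p-1|$ and $|R_p-\Gamma_p|$ exceeds $1/8$. With \eqref{eq:theta} this shows that $\PP(\tau_0\le n)\le c\Delta^2$, and the bound for $\Gamma_n$ follows.

On $\{\tau_0>p\}$ we have $|r_p-\Gamma_p|\ge1/4$ on $B_p$, and hence $(1+r_p)\II_{B_p}\le c(r_p-\Gamma_p)^4$. By \eqref{eq:ident} and \eqref{eq:theta},
$$
\EE\sum_{p\le n}\II_{\{\tau_0>p\}}N\{\eta_p(B_p)+\Phi_p^N(B_p)\}\le c\Delta^2 .
$$
Markov's inequality and a union bound now give $\PP(\Omega^c)\le c\Delta^2$.
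\end{proof}

\begin{lem}\label{lem:second}
For $0\le\sigma\le\nu$, we have $\EE(1-Z)_+\le1-\sigma(1)+2\sqrt{\mathcal V(\sigma)}+\PP(\tau\le n)$.
\end{lem}

\begin{proof}
Define $\widetilde\M_p^i\le\M_p^i$ by the recursion \eqref{eq:rec}, with an extra factor $\II_{B_p^c}(\xi_p^i)$ at each step. Put $m_p=\Gamma_pN^{-1}\sum_i\widetilde\M_p^i$. For $\varphi\ge0$ on $\X^{p+1}$, write $\varphi^y=\varphi(\cdot,y)$ and $b^y=b_p(x_{p-1},y)$, both viewed as functions of $x_{0:p-1}$. Write $\Qb_p\varphi=\int b^y\varphi^y\,\eta_p(dy)$. Define
\begin{gather*}
\mathsf a_p(\varphi)=\EE[\II_{\{\tau>p\}}m_p(\varphi)^2],\qquad
\mathsf d_p(\varphi)=\EE\Big[\II_{\{\tau>p\}}\frac{\Gamma_p}{N}\sum_i\widetilde\M_p^i(\varphi)^2\Big],\\
\mathsf j_p(\varphi)=\int\mathsf a_{p-1}(b^y\varphi^y)\,\eta_p(dy),
\end{gather*}
with the conventions $b_0=1$, $\mathsf a_{-1}(z)=z^2$ and $\mathsf d_{-1}=0$.

\textbf{Recursions.} Given $\F_{p-1}$ and $\xi_p^i=y\notin B_p$, the mean of $\widetilde\M_p^i(\varphi)^2$ is
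$$
K^{-1}\sum_j\beta_p(y,j)\widetilde\M_{p-1}^j(\varphi^y)^2+(1-K^{-1})\Big\{\sum_j\beta_p(y,j)\widetilde\M_{p-1}^j(\varphi^y)\Big\}^2 .
$$
By \eqref{eq:ident}, the sum in braces equals $m_{p-1}(b^y\varphi^y)/r_p(y)$. Integrate over $B_p^c$ against $\Gamma_p\Phi_p^N=r_p\eta_p$, and use $r_p\ge1/2$ there. This gives the first of the inequalities
\begin{equation}\label{eq:ad}
\mathsf d_p(\varphi)\le K^{-1}\!\int\mathsf d_{p-1}\big(\sqrt{b^y}\,\varphi^y\big)\eta_p(dy)+2\,\mathsf j_p(\varphi),\qquad
\mathsf a_p(\varphi)\le\mathsf a_{p-1}(\Qb_p\varphi)+\frac2N\mathsf d_p(\varphi).
\end{equation}
For the second, note that $\EE[m_p(\varphi)|\F_{p-1}]=\int_{B_p^c}m_{p-1}(b^y\varphi^y)\eta_p(dy)\le m_{p-1}(\Qb_p\varphi)$. The $\widetilde\M_p^i$ are conditionally independent, and $\Gamma_p\le2$ on $\{\tau>p\}$. So the conditional variance contributes at most $2\mathsf d_p(\varphi)/N$.

\textbf{Solution of the recursions.} For a pattern $\J$ in $[0,p]$, put $\langle\varphi\rangle_\J=(\varphi\QQ_p)(D_\J^{\varphi\QQ_p})$, and let $\langle\varphi\rangle_\emptyset=\QQ_p(\varphi)^2$. Explicitly, let $w_\J$ be obtained from $\varphi\prod_{i=1}^pb_i$ by integrating each uncovered coordinate $x_i$ against $\eta_i$. Then
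$$
\langle\varphi\rangle_\J=K^{-|\J|}\int\frac{w_\J^2}{\prod_{I\in\J}\prod_{i=k+1}^lb_i(x_{i-1},x_i)}\prod_{i\text{ covered}}\eta_i(dx_i).
$$
For $\J$ in $[0,p-1]$, possibly empty, this formula gives
$$
\langle\Qb_p\varphi\rangle_\J=\langle\varphi\rangle_\J,\qquad
\int\langle b^y\varphi^y\rangle_\J\,\eta_p(dy)=\langle\varphi\rangle_{\J\cup\{[p,p]\}}.
$$
If $\J$ covers $p-1$, and $\J^+$ is formed by extending its last window to $p$, it also gives
$$
K^{-1}\int\big\langle\sqrt{b^y}\,\varphi^y\big\rangle_\J\,\eta_p(dy)=\langle\varphi\rangle_{\J^+}.
$$
Every pattern in $[0,p]$ arises in exactly one of these three ways. Write $[\varphi]_\J=(4/N)^{\#\J}\langle\varphi\rangle_\J$. Induction in \eqref{eq:ad} then shows that
\begin{equation}\label{eq:solved}
\frac4N\mathsf j_p(\varphi)\le\sum_{\J\ni[p,p]}[\varphi]_\J,\qquad
\frac2N\mathsf d_p(\varphi)\le\sum_{\J\text{ covers }p}[\varphi]_\J,\qquad
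\mathsf a_p(\varphi)\le\langle\varphi\rangle_\emptyset+\sum_\J[\varphi]_\J,
\end{equation}
where all sums are over patterns in $[0,p]$.

\textbf{Conclusion.} Write $\sigma=\varphi_n\QQ_n$ with $0\le\varphi_n\le F/\QQ_n(F)$, and let $\varphi_{p-1}=\Qb_p\varphi_p$. Then $\varphi_p\QQ_p$ is the marginal of $\sigma$ on $[0,p]$. Classifying patterns by their last covered time, \eqref{eq:solved} gives
$$
\sum_{p=0}^n\frac2N\mathsf d_p(\varphi_p)\le\mathcal V(\sigma),\qquad \sum_{p=0}^n\frac4N\mathsf j_p(\varphi_p)\le\mathcal V(\sigma).
$$
Put $\epsilon_p=m_p(\varphi_p)-\EE[m_p(\varphi_p)|\F_{p-1}]$ and $A_p=\int_{B_p}m_{p-1}(b^y\varphi_p^y)\eta_p(dy)$, with $A_0=0$. Then
$$
Z\ge m_n(\varphi_n)=\sigma(1)+\sum_{p=0}^n(\epsilon_p-A_p).
$$
The $\II_{\{\tau>p\}}\epsilon_p$ are martingale differences, and their sum has second moment at most $\mathcal V(\sigma)$. By Cauchy-Schwarz and the definition of $\tau$,
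$$
\EE\sum_p\II_{\{\tau>p\}}A_p\le\Big\{\EE\sum_p\II_{\{\tau>p\}}N\eta_p(B_p)\Big\}^{1/2}\Big\{\sum_p\frac{\mathsf j_p(\varphi_p)}{N}\Big\}^{1/2}\le\frac12\sqrt{\mathcal V(\sigma)}.
$$
All the indicators equal one on $\{\tau>n\}$, and the result follows.
\end{proof}

\section{Technical Results for Homogeneous Models}\label{app:B}

We work in the setting of Theorem \ref{theo:phase}, with $Q_z=e^{zf}Q$ and $\Sb_m=S_m-am$. The first lemma is an application of the spectral method; see \cite{hh}.

\begin{lem}\label{lem:spec}
For each real $z$ there are $\varrho(z)>0$, a function $0<h_z\le cu$ and a probability measure $\chi_z$, with $\chi_z(h_z)=1$ and $\chi_z(u^4)<\infty$, such that
\begin{equation}\label{eq:gap}
\varrho(z)^{-m}Q_z^m=h_z\otimes\chi_z+O(\rho^m)
\end{equation}
as operators on $\mathscr L_u$ and on $\mathscr L_{u^2}$. The function $\Lambda=\log(\varrho/\varrho(0))$ is convex and real analytic.

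Let $P=Q_\theta/\varrho(\theta)$. Let $\mathsf P_x$ be the finite measure $\prod_{p=1}^mP(x_{p-1},dx_p)$ with $x_0=x$, and let $\mathsf P_{\rm st}=\chi_\theta(dx_0)\mathsf P_{x_0}(dx_{1:m})h_\theta(x_m)$ be the stationary tilted law. Then:
\begin{enumerate}[(a)]
\item $\mathsf P_x(e^{t\Sb_m}u(x_m))\le ce^{ct^2m}u(x)$ for real $t$ near zero;
\item $\sup_{z\in\mathbb R}\mathsf P_x(e^{-\theta|\Sb_m+z|}u(x_m))\le c(m+1)^{-1/2}u(x)$;
\item $\QQ'_n(e^{-\theta\Sb_n}\II_{\{\Sb_n\ge0\}})\ge c^{-1}n^{-1/2}$ for large $n$;
\item under $\mathsf P_{\rm st}$, $\Sb_m/\sqrt m\Rightarrow\mathcal N(0,\Lambda''(\theta))$, and for $z>\theta$,
$$
\liminf_m m^{-1}\log\mathsf P_{\rm st}(S_m\ge m\Lambda'(z))\ge-\{(z-\theta)\Lambda'(z)-\Lambda(z)+\Lambda(\theta)\}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Apply Proposition \ref{prop:w} to the model with kernel $Q_z$. In that model $\eta_1\Qb_{0,m}=(\lambda_m/\lambda_0)\eta_{m+1}$, so $\eta_{m+1}-\eta_m=O(\rho^m)$ as a functional on $\mathscr L_{u^2}$. The limit $\chi_z$ satisfies $\chi_zQ_z=\varrho(z)\chi_z$ for some $\varrho(z)>0$, and $\chi_z(u^4)<\infty$. Now restart the model from $\chi_z$. Then $\Qb_{0,m}=\varrho(z)^{-m}Q_z^m$, and $h_{0,m+1}=\Qb_{0,m}(h_{0,1})=h_{0,m}+O(\rho^m)u$. The limit $h_z$ is an eigenfunction, and is positive because $q>0$. Proposition \ref{prop:w} now gives \eqref{eq:gap}. In particular $\mu Q_z^m(1)\asymp\varrho(z)^m$, which identifies $\Lambda$ as a limit of convex functions.

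As $f$ is bounded, $z\mapsto Q_z$ is an entire family of operators on $\mathscr L_u$. By perturbation of a simple isolated eigenvalue, $\varrho$ extends analytically near each real point, and there $\|Q_z^m\|\le c|\varrho(z)|^m$. Taylor expansion at $\theta$ gives (a).

It also gives $|\mathsf P_x(e^{it\Sb_m}u(x_m))|\le ce^{-mt^2/c}u(x)$ for $|t|\le t_0$. Esseen's concentration inequality \cite[Chapter 1]{petrov} bounds the mass that a finite measure gives to a unit interval by $c$ times the integral over $[-t_0,t_0]$ of the modulus of its Fourier transform. Summing over unit intervals gives (b).

Under $\QQ_m'$ or $\mathsf P_{\rm st}$, the mean of $e^{tS_m}$ is $e^{m\{\Lambda(\theta+t)-\Lambda(\theta)\}}g_m(t)$. Here $g_m(0)=1$, and $g_m$ is analytic and bounded uniformly in $m$ on a complex neighbourhood of zero, so that $g_m(t)=1+O(|t|)$. Esseen's smoothing inequality \cite[Chapter 5]{petrov} then gives the central limit theorem with error $O(m^{-1/2})$. Hence $\QQ_n'(0\le\Sb_n\le c_2)\ge n^{-1/2}$ for a large constant $c_2$ and all large $n$, which proves (c). Under $\mathsf P_{\rm st}$, \eqref{eq:gap} shows that $g_m(t)$ has a positive limit for every real $t$. Since $\Lambda$ is differentiable and strictly convex, the rest of (d) follows from the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{dz}.
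\end{proof}

\begin{lem}\label{lem:target}
For both choices of $F$ in Theorem \ref{theo:phase}, and for large $n$:
\begin{enumerate}[(a)]
\item $d\nu_\J/d\pi_\J\le\prod_{I\in\J}c(1+|I|)u(x_k)e^{L_I}u(x_l)$ for all $\J$, and the factors $1+|I|$ can be omitted when $|\J|\le3n/4$;
\item $\nu(\max_I|\Sb_I|>z\sqrt n)\le cz^{-4}$ for all $z>0$;
\item if $\ell=\ell(n)$ and $E=E(n)\subset\X^{\ell+1}$ satisfy $n\mathsf P_{\rm st}(E)/(\ell+\log^2n)\to\infty$, then $\nu(x_{k:k+\ell}\in E\text{ for some }k)\to1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $F=e^{\theta S_n}$ this is \eqref{eq:factor}. For the indicator, Lemma \ref{lem:spec}(c) gives
\begin{equation}\label{eq:cond}
\nu\le c\sqrt n\,e^{-\theta|\Sb_n|}\,\QQ_n' .
\end{equation}
If $|\J|>3n/4$, then $\sqrt n\le2\prod_I(1+|I|)$, and \eqref{eq:factor} suffices. Otherwise let $j=\#\J$. The steps outside the windows form at most $j+1$ stretches, so one of them has $m\ge n/\{4(j+1)\}$ steps. We integrate over that stretch first, holding all other coordinates fixed. On it, $\prod\Qb_p'\asymp\prod P$.

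If the stretch lies between two windows and ends at time $k$, use (A4) for its last step and Lemma \ref{lem:spec}(b) for the others. Since $f$ is bounded, we obtain, uniformly in $z$,
$$
\mathsf P_x\big(e^{-\theta|\Sb_m+z|};\,x_m\in dy\big)\le cm^{-1/2}u(x)u(y)\eta_k(dy).
$$
For an initial stretch, integrate this against $\mu(dx)$. For a final stretch, use Lemma \ref{lem:spec}(b) directly. In each case the corresponding bound in \eqref{eq:gaps} gains a factor $m^{-1/2}$. So \eqref{eq:factor} holds with an additional factor $c\sqrt{n/m}\le c\,3^j$.

(b) If $1\le|I|\le3n/4$, then (a) and Lemma \ref{lem:spec}(a) give $\nu(e^{t\Sb_I})\le ce^{ct^2|I|}$ for $t$ near zero. Taking $t$ of order $\pm|I|^{-1/2}$ shows that $\nu(\Sb_I^4)\le c|I|^2$. The same bound follows for longer windows by cutting them in two. Now apply the maximal inequality \cite[Theorem 10.2]{bill}.

(c) Let $m=\lfloor n/2\rfloor$ and $g=\lceil\log^2n\rceil$. In $[0,m]$ place $j\asymp n/(\ell+g)$ windows of length $\ell$, at distance at least $g$ from each other and from both ends. Let $E_1,\dots,E_j$ be the copies of $E$ on these windows, and put $\alpha=\mathsf P_{\rm st}(E)$. The operator $\varphi\mapsto\mathsf P_\cdot(\II_E\varphi(x_\ell))$ has norm at most $c$ on $\mathscr L_u$. Applying \eqref{eq:gap} to each separating stretch, we get
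$$
\QQ_m'(E_i)=\alpha+O(\rho^g),\qquad \QQ_m'(E_i\cap E_{i'})=\alpha^2+O(\rho^g)\quad(i\ne i').
$$
Let $A$ be the event that no $E_i$ occurs. As $j\alpha\to\infty$ and eventually $\alpha\ge1/n$, Chebyshev's inequality gives $\QQ'_m(A)\le c/(j\alpha)+c\rho^g/\alpha^2\to0$. Finally,
$$
\nu(A)\le c\,\QQ_m'(\II_Au(x_m))\le c\,\QQ'_m(A)^{1/2}.
$$
The first inequality follows from \eqref{eq:gaps} when $F=e^{\theta S_n}$, and from \eqref{eq:cond} and Lemma \ref{lem:spec}(b) for the indicator.
\end{proof}

\end{document}
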